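# Multi-step least squares identification of generic dynamic networks with reduced rank noise, unknown topology and no external excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step least squares identification of dynamic networks is known to be consistent if the network topology is given, the disturbance topology is selected correctly, and the external excitation satisfies path-based conditions. We remove these three requirements for almost all values of freely and independently parametrized numerators and denominators. We assume exact measurements of all nodes, strictly proper modules, a stable network with a stably left invertible noise transfer, and that every node has a dynamic input and is reached by a source. The noise may have any rank, including one. We prove that the true network is the unique representation of least order. With probability one, our algorithm eventually finds the noise rank, both topologies and all orders, with parameter errors $O(N^{-1/2}\log^3N)$. It contains a finite search, which is avoided for suitably ordered nodes under a path condition on pairs of signals. For finite, sufficiently large $N$, a final least squares iteration converges to the *exact* dynamics entering each node whose disturbance is a linear dynamic function of the other disturbances. For Gaussian noise, exact recovery is impossible at the remaining nodes.

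## 1 Introduction

A dynamic network consists of measured node signals that are coupled by linear modules and driven by disturbances and, possibly, excitation signals. In a large network a few noise sources may disturb many nodes, so that the disturbance spectrum is nondiagonal and singular.

For this situation the joint direct method of Weerts, Van den Hof and Dankers [2] is consistent, but it needs known topologies and non-convex optimization. Fonken, Ramaswamy and Van den Hof [1] replaced it by a sequence of linear regressions. For $L$ nodes and noise rank $p$, their consistency result [1, Propositions 1–4] requires:

- at least $L-p$ suitably placed excitation signals;
- vertex-disjoint paths to all predictor inputs of each node;
- a known network topology and, for the parametric step, known orders;
- a correctly estimated noise rank and disturbance topology;
- a minimum phase square block in the noise model and a block diagonal excitation matrix.

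A local version of their method is given in [4].

Path and rank conditions are natural when each module is an arbitrary transfer function [3, 5]. With known topology and finite known orders, less excitation can suffice [6, 7]. The topology can be found from noise alone if the noise model is diagonal and of full rank [8], or if the correlations have further structure [9]. Prior knowledge of lags can identify individual effects under confounding [10]. None of these works covers an unknown topology with arbitrarily correlated, singular noise and no excitation.

Our objective is to treat that situation. Under Assumptions 1 and 2 below, which require generic coefficients and exclude, for example, FIR modules, we obtain two results.

1. None of the five requirements above is needed for consistency (Theorem 1). A single noise source suffices, even for a fully connected network.
2. If the disturbance of a node can be deleted without lowering the noise rank, the dynamics entering that node can be computed without error from a finite data record. For Gaussian noise this holds at no other node (Theorem 2).

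Several ingredients are borrowed. The reconstructed innovation is used as a regressor as in [1]. Identifying feedback systems through the generic absence of pole-zero cancellations goes back to [11], and minimal realizations of networks are studied in [12]. Variance-free estimates under singular noise were exhibited in [2], and the deterministic relations in a low rank process are fitted by least squares in [13]. Generic absence of zeros in tall systems is the theme of [14]. The new points are the uniqueness of the least order network, its computation, and the characterization of the nodes that can be identified exactly.

Section 2 defines the setting. Sections 3 and 4 present the method, Section 5 contains the analysis, and Section 6 concludes. The proofs are in the Appendix.

## 2 Dynamic networks

We consider

$$w(t)=G(q)w(t)+R(q)r(t)+H(q)e(t),\tag{1}$$

with $L$ nodes $w_j$, $K\ge0$ excitation signals $r_k$, and $p$ noise signals $e_s$, where $1\le p\le L$. All transfer functions are real rational. Put

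$$u=\mathrm{col}(r,e),\quad U=[R\ \ H],\quad D=U(\infty),\quad T=(I-G)^{-1}U=[T^r\ \ T^e].$$

The components of $u$ are the *sources*. Nodes and sources together are the *vertices*. With

$$\mathbf G=\begin{bmatrix}G&U-D\\0&0\end{bmatrix},\quad \mathbf D=\begin{bmatrix}D\\I\end{bmatrix},\quad \mathbf T=\begin{bmatrix}T\\I\end{bmatrix},\tag{2}$$

we have $\mathbf T=\mathbf G\mathbf T+\mathbf D$. A single subscript on a matrix selects rows, $T_v$ denotes row $v$ of $\mathbf T$, and $\mathbf 1_k$ is a unit column vector.

The data length is $N$. We set $n=\lceil\log_2N\rceil^2$ and $\rho_N=N^{-1/2}\log^3N$. In regressors, samples before $t=1$ are replaced by zero.

**Assumption 1.**

a. $G$ is strictly proper with zero diagonal, and $U$ is proper. For some unknown set $\mathcal A$ of $p$ nodes, $H_{\mathcal A}(\infty)=I$.

b. $T$ is stable, $T^e$ has a stable proper left inverse $T^\dagger$, and $w(t)=T(q)u(t)$ for $t\in\mathbb Z$.

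c. $e$ is a martingale difference sequence with constant conditional covariance $\Lambda>0$ and bounded fourth moments.

d. If $K>0$, then $R(\infty)$ is known and $r$ is deterministic and bounded. The smallest eigenvalue of $N^{-1}\sum_{t=1}^N\psi_r(t)\psi_r(t)^\top$, with $\psi_r(t)=\mathrm{col}(r(t),\dots,r(t-n))$, is bounded away from zero for large $N$.

e. $w(t)$ and $r(t)$ are measured exactly for $t=1,\dots,N$.

A nonzero entry $\mathbf G_{jv}$ is a *link* from $v$ to $j$. It has the form

$$\frac{b_1z^{\kappa-1}+\dots+b_\kappa}{z^\kappa+f_1z^{\kappa-1}+\dots+f_\kappa},\tag{3}$$

with its own coefficients and its own order $\kappa\ge1$. This is the Box-Jenkins structure of [1] with equal numerator and denominator orders. Let $d_j$ be the sum of the orders of the links into $j$, and let $\nu=\sum_jd_j$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $D$.

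**Assumption 2.**

a. Every node has $d_j\ge1$ and can be reached from a source through nonzero entries of $U$ and $G$.

b. The $2\nu$ coefficients in (3) are algebraically independent over $\mathbb F$.

Fix any topologies, orders and $D$. Since $\mathbb F$ is countable, part b holds for Lebesgue almost all coefficients. Assumption 1b holds on a set with nonempty interior, for instance for stable links with small numerators.

**Remark 1.** Neither part of Assumption 2 can simply be dropped. An unreachable node is identically zero. If $w_1=e_1$, links from $w_1$ and from $e_1$ are indistinguishable. Finally, $(G,U)$ and $(0,T)$ generate the same data, so no method can be consistent for all coefficients.

A noise model has to be normalized. Scan the rows of $H(\infty)$ in order and keep each row that raises the rank. We call this *greedy selection*, and denote the resulting set by $\mathcal A^*$. With $M=H_{\mathcal A^*}(\infty)$, the quantities to be estimated are $G$, $R$ and

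$$H^*=HM^{-1},\qquad \Lambda^*=M\Lambda M^\top,\qquad T^*=T\,\mathrm{diag}(I,M^{-1}).$$

If $\mathcal A$ consists of the first $p$ nodes, as in [1, Lemma 1], then $M=I$.

## 3 Estimating the noise rank and the network transfer

Whenever the algorithm decides on a rank or on whether a number is zero, it treats singular values and absolute values below $N^{-1/4}$ as zero. Membership of a span is decided by ranks. If the algorithm cannot be completed, its output is arbitrary.

### 3.1 Step 1: Reconstructing the innovation

With $\varphi(t)=\mathrm{col}(w(t-1),\dots,w(t-n),\psi_r(t))$, compute

$$\hat\zeta=\arg\min_\zeta\sum_{t=1}^N\|w(t)-\zeta\varphi(t)\|^2+\|\zeta\|_F^2\tag{4}$$

and the residual $\hat\varepsilon=w-\hat\zeta\varphi$. Greedy selection among the rows of $\hat\Sigma=N^{-1}\sum_t\hat\varepsilon(t)\hat\varepsilon(t)^\top$ gives a set $\hat{\mathcal A}$. Put $\hat p=|\hat{\mathcal A}|$ and $\hat u=\mathrm{col}(r,\hat\varepsilon_{\hat{\mathcal A}})$, and let $\hat\Lambda$ be the corresponding principal submatrix of $\hat\Sigma$.

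### 3.2 Step 2: Realizing the network transfer

Regress $w(t)$ on $\hat u(t),\dots,\hat u(t-n)$ to estimate the impulse response $T_{[0]},\dots,T_{[n]}$. Let $\hat\nu$ be the rank of the block Hankel matrix $[\hat T_{[i+k-1]}]_{i,k\le n/2}$.

Let $\mathcal H$ consist of its leading $\hat\nu\times\hat\nu$ blocks, and let $\mathcal H^+$ be the same matrix with all indices raised by one. Select rows $\mathcal I$ and columns $\mathcal J$ of $\mathcal H$ greedily. Following Ho and Kalman [15], put

$$\hat A=\mathcal H^+_{\mathcal I\mathcal J}\mathcal H_{\mathcal I\mathcal J}^{-1},\quad \hat B=\mathcal H_{\mathcal I,[1]},\quad \hat C=\mathcal H_{[1],\mathcal J}\mathcal H_{\mathcal I\mathcal J}^{-1},\quad \hat D=\hat T_{[0]},\tag{5}$$

where $[1]$ denotes the first block.

## 4 Estimating topologies and parametric network models

In this section we omit hats and stars on the system matrices. Write $\Delta=\det(zI-A)$ and $x=(zI-A)^{-1}B$. Then $T_v=C_vx+\mathbf D_v$, with $C_v=0$ for a source.

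A *row model* of node $j$ is a strictly proper rational row vector $W=[W_1\ \cdots\ W_L\ \ W_u]$, possibly complex, such that

$$W_j=0,\qquad W\mathbf T=T_j-D_j.\tag{6}$$

Here $W_u$ collects the source entries. The *order* of $W$ is $\sum_l\deg W_l+\deg W_u$, where $\deg$ is the McMillan degree. The true row $\mathbf G_j$ is a row model of order $d_j$. We look for a row model of least order.

### 4.1 Step 3.1: Computing modes

A *mode of vertex $v$* is a number $\mu\in\mathbb C$ with a row vector $a$ such that

$$a[A-\mu I\ \ B]=[C_v\ \ \mathbf D_v].\tag{7}$$

For a controllable realization this is equivalent to $ax=T_v/(z-\mu)$. Thus a mode is a state variable obtained by passing the signal of $v$ through a first order filter.

Since $\Delta x$ is polynomial, $\mu$ must be a root of every entry of $\Delta T_v$. We therefore take the roots of the first nonzero entry, solve (7) by least squares for each root, and keep the solutions with zero residual.

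We also compute the *free modes*. These are the left eigenpairs $aA=\mu a$, with the first nonzero entry of $a$ equal to one. They satisfy $ax=aB/(z-\mu)$.

An expansion of $C_j$ in $d$ modes, none of them taken from vertex $j$, gives a row model of order at most $d$. A term $\beta a$ adds $\beta/(z-\mu)$ to entry $v$ if $a$ is a mode of $v$. It adds $\beta aB/(z-\mu)$ to $W_u$ if $a$ is free.

### 4.2 Step 3.2: Direct decomposition

Put $v$ and $v'$ in the same *class* if $T_v$ and $T_{v'}$ are proportional over $\mathbb C(z)$. This is tested on the $2\times2$ minors of $\Delta\,\mathrm{col}(T_v,T_{v'})$. For each class, form the span of the modes of its vertices. If $\mathbb C^{1\times\nu}$ is the direct sum of these spans, decompose every $C_j$ accordingly.

For each nonzero component, try to expand it in the modes of a single vertex $v\ne j$ of its class. Keep an expansion with the fewest nonzero terms. Accept the result if all components have been expanded and at most $\nu$ terms are used in total.

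### 4.3 Step 3.3: Search

This step is used only if Step 3.2 does not accept. For each $j$, consider the free modes and the modes of the nodes other than $j$. Run through their linearly independent subsets in order of size, until $C_j$ lies in the span.

After Step 3.2 or 3.3, assemble the row models and $D$ into $\hat G,\hat R,\hat H$. Residues and direct terms decided to be zero are removed, and real parts of the final polynomial coefficients are taken.

### 4.4 Step 4: Fitting the exact null space

Call node $j$ *redundant* if $H$ still has rank $p$ over $\mathbb R(z)$ after deletion of row $j$. The set $S$ of redundant nodes is nonempty exactly when $p<L$. To estimate it, delete row $j$ of $\hat H$, clear the denominator of each remaining row to obtain $P$, and decide whether the polynomial $\det(P^\top P)$ is zero.

Let $y=\mathrm{col}(w,r)$. Let $\Pi$ be the orthogonal projector, computed without thresholding, onto the orthogonal complement of the data windows $\mathrm{col}(y(t),\dots,y(t+\nu))$, $1\le t\le N-\nu$.

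The complex vector $\theta$ collects the following parameters of the rows $j\in\hat S$:

- the pole of each selected term;
- its residue, which is a scalar for a term in $G$ and a full row vector for a term in $U$;
- the direct term $H_j(\infty)$, if $j\notin\hat{\mathcal A}$.

We impose the known $R(\infty)$ and $H_{\hat{\mathcal A}}(\infty)=I$. The other parameters stay at their estimates. Let $Y_t(\theta)$ be the impulse response of the model transfer $Y=\begin{bmatrix}T^r&T^e\\I&0\end{bmatrix}$, with $Y_t=0$ for $t<0$. Define

$$F(\theta)=\mathrm{vec}\big[\Pi\,\mathrm{col}(Y_t(\theta),\dots,Y_{t+\nu}(\theta))\big]_{t=-\nu}^{2\nu}.\tag{8}$$

Starting from the result of Step 3, solve the linear least squares problems

$$\theta^{[i+1]}=\arg\min_\theta\big\|F(\theta^{[i]})+F'(\theta^{[i]})(\theta-\theta^{[i]})\big\|^2.\tag{9}$$

**Algorithm 1.** *Input:* $w$ and, if $K>0$, $r$ and $R(\infty)$.

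1. Reconstruct the innovation and its rank by (4).
2. Estimate and realize the network transfer by (5).
3. Compute the modes and apply Step 3.2, followed if necessary by Step 3.3.
4. If $\hat p<L$, refine the redundant rows by (9).

## 5 Theoretical analyses

### 5.1 Consistency of Steps 1 and 2

**Proposition 1.** Let Assumption 1 hold. With probability one, for all large $N$, $\hat{\mathcal A}=\mathcal A^*$ and $\hat\nu=\deg T$. Moreover $\hat\Lambda-\Lambda^*=O(\rho_N)$, and (5) is within $O(\rho_N)$ of a fixed minimal realization of $T^*$.

**Proof:** See Appendix A.

**Remark 2.** Proposition 1 needs no genericity. Suppose that $R$ and both topologies are known, that $M=I$, and that the rows $T_v$ at the inputs of the unknown links into $j$ are independent over $\mathbb C(z)$. The last requirement is the informativity condition of [1, Proposition 2]. Then (6) is a full rank linear equation for these links at all but finitely many frequencies. Its least squares solution is therefore consistent there for arbitrary rational modules, without the excitation required in [1, Proposition 1].

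### 5.2 Uniqueness of the least order network

**Proposition 2.** Let Assumptions 1a and 2 hold. Then $\deg T=\nu$, and for a minimal realization of $T$:

a. every nonzero polynomial $\Delta T_v\omega$, with $\omega\in\mathbb F^{K+p}$, has simple roots, and so does $\Delta$;

b. the spans of the modes of the classes form a direct sum equal to $\mathbb C^{1\times\nu}$, and the component $a$ of $C_j$ in class $\mathcal C$ satisfies $ax=\sum_{v\in\mathcal C}\mathbf G_{jv}T_v$.

**Proof:** See Appendix B.

**Proposition 3.** Let Assumptions 1a and 2 hold. Every row model of node $j$ other than $\mathbf G_j$ has order greater than $d_j$.

**Proof:** See Appendix C.

The competing row model may have any topology and need not be generic or stable.

### 5.3 Consistency and exact identification

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $K\ge0$ and $1\le p\le L$. With probability one, the following hold for all large $N$.

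a. Steps 1–3 return the true $p$, and the true zero patterns and entry orders of $G$, $R$ and $H^*$.

b. The errors in the coefficients of $G,R,H^*$ and in $\Lambda^*$ are $O(N^{-1/2}\log^3N)$.

c. If $M=I$ and no node receives links from two vertices of the same class, then Step 3.3 is not called.

**Proof:** See Appendix D.

In case c, Step 3 consists of least squares, eigenvalue and singular value problems whose number and size are polynomial in $L$, $K$ and $\nu$. The search is also polynomial when $\max_jd_j$ is bounded.

**Theorem 2.** Let Assumptions 1 and 2 hold.

a. Let $p<L$, and let $\theta^0$ describe the rows of $[G\ R\ H^*]$ indexed by $S$. With probability one there is a constant $c$ such that, for all large $N$, $\hat S=S$ and, up to the order of the terms,
$$\|\theta^{[i]}-\theta^0\|\le c\,(c\rho_N)^{2^i},\qquad i=0,1,2,\dots$$
In particular, for fixed large $N$ the iteration converges to the true rows.

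b. Let $e$ be independent and Gaussian, and let $j\notin S$. Let one coefficient $\xi$ of a link into $j$ range over the values for which Assumption 1 holds, with everything else fixed. For any estimators $\hat\xi_N$, the probability that $\hat\xi_N=\xi$ for some $N$ is zero, except for countably many $\xi$.

**Proof:** See Appendix E.

### 5.4 A path-based condition for avoiding the search

**Proposition 4.** Let Assumptions 1a and 2 hold. Vertices $v$ and $v'$ are in different classes if they are the ends of two vertex-disjoint paths of links whose initial vertices have linearly independent rows in $\mathbf D$. Paths of length zero are allowed.

**Proof:** See Appendix F.

In [1], consistency rests on disjoint paths to all predictor inputs of a node simultaneously. Here paths to one pair at a time suffice, and they affect only the computational cost.

**Remark 3.** Without further conditions, finding a least order row model is NP-hard in the worst case. Take positive integers $b_0,\dots,b_d$, distinct rationals $\lambda_0,\dots,\lambda_d\in(0,1)$, and

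$$T=\begin{bmatrix}z/(z-\lambda_0)&0\\ \sum_{k=1}^d\frac{b_k\lambda_k}{z-\lambda_k}-\frac{b_0\lambda_0}{z-\lambda_0}&1\end{bmatrix}.$$

In a row model of node 2 of order at most $d$, each of $\lambda_1,\dots,\lambda_d$ must be a simple pole of exactly one of $W_1$ and $W_u$, and there can be no other poles. Matching residues gives $W_1=\sum_{k\in\mathcal K}b_k(\lambda_k-\lambda_0)/(z-\lambda_k)$ for some set $\mathcal K$. The residue at $\lambda_0$ matches exactly when $\sum_{k\in\mathcal K}b_k=b_0$, which is the subset sum problem.

### 5.5 Reduced rank noise examples

Take the topologies and direct noise terms of the six-node example in [1], where $p=4$, with coefficients satisfying Assumptions 1 and 2. The conditions of [1] call for two excitation signals. We set $K=0$.

The only pairs of inputs to a common node with dependent rows in $\mathbf D$ are $(w_4,e_4)$, $(w_5,e_3)$, $(w_2,e_2)$ and $(w_6,e_2)$. Proposition 4 applies to them through the paths $e_2\to w_4$, $e_2\to w_5$, $e_3\to w_5\to w_2$ and $e_4\to w_6$. Hence no search is needed. Moreover $S=\{2,\dots,6\}$, so seven of the eight modules are identified exactly.

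Next let all off-diagonal entries of $G$ and all entries of $H$ be dynamic, with $p<L$ and $M=I$. Proposition 4 of [1] requires at least $L-1$ excitation signals. Here every node is redundant, so Theorem 2 recovers all of $G$ and $H$ exactly with none. For $p\ge2$ no search is needed.

## 6 Conclusions

For networks satisfying Assumptions 1 and 2, noise alone determines the noise rank, both topologies, the orders and the dynamics. A multi-step least squares method recovers them consistently. Reduced rank noise is an advantage, since it permits exact identification at the redundant nodes.

The results are asymptotic and are not uniform in the parameters. Nearly coinciding poles may require long data records, and no numerical study has been made. The two theorems do not cover sensor noise, FIR modules, shared poles, or numerator coefficients fixed at zero.

## Appendix A. Proof of Proposition 1

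Let $2^{i-1}<N\le2^i$, so that $n=i^2$. Bounds on random quantities hold almost surely.

**Innovation.** Put $\breve e=H(\infty)e$ and $\Omega=(T^e-H(\infty))T^\dagger$. The filter $\Omega$ is stable and strictly proper, and

$$w=\Omega w+(I-\Omega)T^rr+\breve e.$$

Truncation gives $w(t)=\zeta^0\varphi(t)+\xi(t)+\breve e(t)$. Here $\|\zeta^0\|_F$ is bounded in $n$, and $\mathbb E\|\xi(t)\|^2=O(\varrho^{\min(n,t)})$ for some $\varrho<1$. Hence $\mathbb E\sum_{t\le2^i}\|\xi(t)\|^2=O(1)$. By Markov's inequality and Borel–Cantelli, this sum is $O(i^2)$.

Fix one node and stack its samples. Let $\Phi$ be the regressor matrix, $V_t=I+\sum_{k\le t}\varphi(k)\varphi(k)^\top$, and $P=\Phi V_N^{-1}\Phi^\top$. Then

$$\hat\varepsilon-\breve e=\Phi V_N^{-1}\zeta^{0\top}+(I-P)\xi-P\breve e.\tag{A.1}$$

We have $\|\Phi V_N^{-1}\|\le1/2$ and $0\le P\le I$. Also $\|P\breve e\|^2\le Z_N$, where $Z_t=m_t^\top V_t^{-1}m_t$ and $m_t=\sum_{k\le t}\varphi(k)\breve e(k)$. As in [16],

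$$Z_t\le Z_{t-1}+2\breve e(t)\varphi(t)^\top V_t^{-1}m_{t-1}+\breve e(t)^2\varphi(t)^\top V_t^{-1}\varphi(t).$$

The cumulative sum of the last two terms is a submartingale that dominates $Z_t\ge0$. Since

$$\varphi(t)^\top V_t^{-1}\varphi(t)=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}},$$

its mean at $t=2^i$ is $O(\mathbb E\log\det V_{2^i})=O(i^3)$, by Jensen's inequality. Doob's inequality at level $i^5$ and Borel–Cantelli give $Z_N=O(i^5)$. Thus

$$\sum_{t\le N}\|\hat\varepsilon(t)-\breve e(t)\|^2=O(i^5).\tag{A.2}$$

**Sample covariances.** Let $\Psi$ have rows $\mathrm{col}(u^*(t),\dots,u^*(t-n))^\top$, where $u^*=\mathrm{col}(r,Me)$. Each centered entry of $\Psi^\top\Psi$ is a martingale in $N$ with variance $O(N)$. The probability that its absolute value exceeds $2^{i/2}i^3$ for some $N\le2^i$ is $O(i^{-6})$. There are $O(i^4)$ entries, so Borel–Cantelli applies.

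Consequently $\Psi^\top\Psi/N$ is, up to a permutation, entrywise within $O(\rho_N)$ of a block diagonal matrix formed by the matrix in Assumption 1d and copies of $\Lambda^*$. Since $n\rho_N\to0$,

$$\liminf_N\lambda_{\min}(\Psi^\top\Psi/N)>0.\tag{A.3}$$

With (A.2) we also obtain $\hat\Sigma=H(\infty)\Lambda H(\infty)^\top+O(\rho_N)$. The rows of this limit have the same linear dependencies as those of $H(\infty)$, and $\rho_N=o(N^{-1/4})$. This proves the claims on $\hat{\mathcal A}$ and $\hat\Lambda$.

**Realization.** By (A.2), the regressor matrix of Step 2 differs from $\Psi$ by $O(i^{7/2})$ in norm, so it also satisfies (A.3). At the true impulse response, the regression residual has norm $O(i^{5/2})$. This follows from (A.2), summability of the impulse response, and the truncation argument above. The estimated impulse response therefore has error $O(\rho_N)$.

The large Hankel matrix has error $O(n\rho_N)=o(N^{-1/4})$. Its exact version has rank $\deg T$ for large $n$, and its singular value of that index is nondecreasing in $n$. So $\hat\nu=\deg T$ eventually. The greedy selections then concern a matrix of fixed size and eventually agree with the exact ones. Finally, (5) is locally Lipschitz. ∎

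## Appendix B. Proof of Proposition 2

### B.1 Poles and residues

By Assumption 2b the poles of the links are simple and distinct. Hence

$$\mathbf G=\sum_{k=1}^\nu\frac{c_k}{z-\lambda_k}\mathbf 1_{h_k}\mathbf 1_{\tau_k}^\top.$$

We call term $k$ a *branch* from $\tau_k$ to $h_k$. The $2\nu$ coefficients in (3) are polynomials in the $2\nu$ numbers $c_k,\lambda_k$. These numbers are therefore also algebraically independent over $\mathbb F$.

Let $\mathbf C$ have columns $c_k\mathbf 1_{h_k}$, and let $E$ have rows $\mathbf 1_{\tau_k}^\top$. Then

$$A=\mathrm{diag}(\lambda)+E\mathbf C,\quad B=E\mathbf D,\quad \mathbf T=\mathbf Cx+\mathbf D,\quad x_k=\frac{T_{\tau_k}}{z-\lambda_k}.\tag{B.1}$$

This realization is observable, because $(\mathbf C,\mathrm{diag}(\lambda))$ is observable and $A$ is obtained by output injection.

Let $\ell(v)$ be the least number of branches on a path to $v$ from a vertex with a nonzero row in $\mathbf D$. It is finite by Assumption 2a. Choose a rational vector $\omega_0$ that is annihilated by no nonzero row of $\mathbf D$.

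Expand $\mathbf T=\sum_i\mathbf G^i\mathbf D$ at infinity. The coefficient of $z^{-\ell(v)}$ in $T_v\omega_0$ is a sum over shortest paths, and different paths give different monomials in $c$. Therefore

$$T_v\omega_0\text{ has relative degree exactly }\ell(v).\tag{B.2}$$

In particular, every $T_v$ and every $x_k$ is nonzero.

### B.2 Controllability and part b

Let $\mathbb K=\mathbb F(c)$, and let $s=(s_1,\dots,s_\nu)$ be indeterminates. Define

$$x[s]=(\mathrm{diag}(s)-E\mathbf C)^{-1}B,\qquad T_v[s]=\mathbf C_vx[s]+\mathbf D_v.$$

These are rational over $\mathbb K$, and the substitution $s_k=z-\lambda_k$ returns $x$ and $T_v$.

Suppose that $a[A-\mu I\ \ B]=\kappa[\mathbf C_v\ \ \mathbf D_v]$ with $\kappa\in\{0,1\}$. Put $s_k^*=\mu-\lambda_k$. Since $E\mathbf Cx[s]+B=\mathrm{diag}(s)x[s]$,

$$\kappa T_v[s]=\sum_ka_k(s_k-s_k^*)x_k[s]\quad\text{identically in }s.\tag{B.3}$$

The field $\mathbb K(s^*)$ contains all differences of poles, so its transcendence degree over $\mathbb K$ is at least $\nu-1$. Thus, for some $l$, the numbers $s_k^*$ with $k\ne l$ are algebraically independent over $\mathbb K$.

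Choose $\sigma\ne0$ so that all coordinates of $s^\circ=s^*+\sigma\mathbf 1_l$ are algebraically independent over $\mathbb K$. Every rational function over $\mathbb K$ is regular at $s^\circ$, and vanishes there only if it vanishes identically. Evaluating (B.3) and its partial derivatives at $s^\circ$ gives

$$\kappa T_v=a_l\sigma x_l,\qquad \kappa\,\partial_kT_v=a_kx_k+a_l\sigma\,\partial_kx_l\quad(k\ne l).\tag{B.4}$$

If $\kappa=0$, the first equation gives $a_l=0$, and the second then gives $a=0$. So $(A,B)$ is controllable and $\deg T=\nu$.

If $\kappa=1$, then $T_v$ and $x_l$ are proportional at $s^\circ$, hence identically. Write $T_v[s]=g(s)x_l[s]$, where $g\in\mathbb K(s)$ and $g(s^\circ)=a_l\sigma$. The second equation in (B.4) becomes $a_kx_k=(\partial_kg)x_l$ at $s^\circ$. Hence $a_k\ne0$ implies that $x_k$, $x_l$ and $T_v$ are identically proportional.

Every mode of $v$ is thus supported on branches that start in the class of $v$. Conversely, $(\lambda_k,\mathbf 1_k^\top)$ is a mode of $\tau_k$. The span belonging to class $\mathcal C$ is therefore the coordinate subspace of $\{k:\tau_k\in\mathcal C\}$. This proves part b.

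### B.3 Part a

Consider

$$\det\begin{bmatrix}\mathrm{diag}(s)-E\mathbf C&B\omega\\-\mathbf C_v&\mathbf D_v\omega\end{bmatrix}\in\mathbb K[s].$$

It has degree at most one in each $s_k$, so it is squarefree if it is nonzero. The substitution $s_k=z-\lambda_k$ is an isomorphism from $\mathbb K[z,s]$ to $\mathbb K[z,\lambda]$, and it sends this determinant to $\Delta T_v\omega$. By Gauss's lemma, $\Delta T_v\omega$ is squarefree in $\mathbb K(\lambda)[z]$, so its roots are simple. Taking $v$ to be a source gives the claim for $\Delta$. ∎

## Appendix C. Proof of Proposition 3

Write $d=d_j$, number the branches into $j$ as $1,\dots,d$, and put $\delta=\prod_{k\le d}(z-\lambda_k)$. If $\ell(j)>0$, let branch 1 be the last branch of a shortest path to $j$. Deleting branches $2,\dots,d$ then changes no $\ell(v)$.

Let $\mathbb L$ be the field generated by $\mathbb F$ and the parameters of the branches $k>d$. Put $\chi_v=\Delta T_v\omega_0$. Let $W$ be a row model of order $d'\le d$. We show in three steps that $W=\mathbf G_j$.

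### C.1 A trace identity

Let $\mathbf G'$ be $\mathbf G$ with row $j$ replaced by $W$. Then $\mathbf T=\mathbf G'\mathbf T+\mathbf D$. Interconnect minimal realizations of $W_1,\dots,W_L,W_u$ with the branches $k>d$, as in (B.1). This realizes $\mathbf T$ with $\nu-d+d'$ states. Hence $d'=d$, and the new realization is minimal with characteristic polynomial $\Delta$.

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of the blocks realizing $W$, and put $\delta'=\prod_k(z-\mu_k)$. Equality of the characteristic polynomials reads

$$\delta'\det(I-\mathbf G')=\delta\det(I-\mathbf G).\tag{C.1}$$

Both $\mathbf G$ and $\mathbf G'$ are strictly proper with zero diagonal, so both determinants are $1+O(z^{-2})$. It follows that

$$\mu_1+\dots+\mu_d=\lambda_1+\dots+\lambda_d.\tag{C.2}$$

Apply a left eigenvector for $\mu_k$ to the states of its block. By controllability of the block, the resulting transfer function is a nonzero multiple of $T_l/(z-\mu_k)$ for the block $W_l$. For the block $W_u$ it is $b/(z-\mu_k)$ with a constant $b\ne0$. Its product with $\Delta$ is polynomial. So each $\mu_k$ is a root of $\chi_{v_k}$ for some vertex $v_k$.

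### C.2 The poles coincide

By Cramer's rule and expansion along row $j$,

$$\chi_v=\delta\Big(f_{v0}+\sum_{k=1}^d\frac{c_kf_{vk}}{z-\lambda_k}\Big),\qquad f_{vk}\in\mathbb L[z].\tag{C.3}$$

Let $\chi_v^\epsilon$ be this polynomial with $c_2,\dots,c_d$ multiplied by $\epsilon$. For rational $\epsilon\ne0$ this scaling is an automorphism of $\mathbb F(c,\lambda)$, and it extends to the algebraic closure.

Suppose that $\delta'\ne\delta$. Applying these automorphisms gives, for every such $\epsilon$, roots $\mu_k^\epsilon$ of $\chi_{v_k}^\epsilon$ that satisfy (C.2) and are not a permutation of $\lambda_1,\dots,\lambda_d$.

At $\epsilon=0$,

$$\chi_v^0=g_v\prod_{k=2}^d(z-\lambda_k),\qquad g_v=(z-\lambda_1)f_{v0}+c_1f_{v1}.$$

By (B.2) and the choice of branch 1, $\chi_v^0$ and $\chi_v^\epsilon$ both have degree $\nu-\ell(v)$. The roots therefore stay bounded as $\epsilon\to0$. Along a subsequence, each $\mu_k^\epsilon$ converges to a root of $\chi_{v_k}^0$.

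The roots of the $g_v$ are algebraic over $\mathbb L(c_1,\lambda_1)$, whereas $\lambda_2,\dots,\lambda_d$ are algebraically independent over that field. The limit of (C.2) thus forces each of $\lambda_2,\dots,\lambda_d$ to occur exactly once among the limits. The remaining limit is $\lambda_1$. Renumber the pairs $(\mu_k,v_k)$ so that $\mu_k^\epsilon\to\lambda_k$.

For $v=v_1$ we have $g_v(\lambda_1)=0$, so $f_{v1}(\lambda_1)=0$. Since $\lambda_1$ is transcendental over $\mathbb L$, we get $f_{v1}=0$ and $f_{v0}(\lambda_1)\ne0$. Thus $\lambda_1$ is a simple root of $\chi_v^0$ and a root of every $\chi_v^\epsilon$. Hence $\mu_1^\epsilon=\lambda_1$ for small $\epsilon$.

For $k\ge2$, $\lambda_k$ is a simple root of $\chi_{v_k}^0$. The implicit function theorem gives

$$\mu_k^\epsilon=\lambda_k-\epsilon c_k\eta_k+O(\epsilon^2),\qquad \eta_k=\frac{(\lambda_k-\lambda_1)f_{v_kk}(\lambda_k)}{g_{v_k}(\lambda_k)}.$$

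By (C.2), $\sum_{k\ge2}c_k\eta_k=0$. The $\eta_k$ do not involve $c_2,\dots,c_d$, so they all vanish. By (C.3), $\lambda_k$ is then a root of every $\chi_{v_k}^\epsilon$, and $\mu_k^\epsilon=\lambda_k$ for small $\epsilon$. This is a contradiction, so $\delta'=\delta$.

### C.3 The links coincide

We now have $W=\sum_{k\le d}b_k/(z-\lambda_k)$, where each constant row $b_k$ is supported either on one node or on the sources.

Let $\mathbf G^\circ$ be $\mathbf G$ with row $j$ set to zero, and put

$$\gamma=(I-\mathbf G^\circ)^{-1}[\mathbf 1_j\ \ \mathbf D].$$

This matrix has coefficients in $\mathbb L$, and

$$\mathbf T=\gamma\,\mathrm{col}(T_j-D_j,\,I).\tag{C.4}$$

Let $\alpha$ be its first column. Then $\det(I-\mathbf G')=\det(I-\mathbf G^\circ)(1-W\alpha)$, and likewise for $\mathbf G$. So (C.1) gives $(\mathbf G_j-W)\alpha=0$. With (6) and (C.4) we obtain $(\mathbf G_j-W)\gamma=0$, that is,

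$$\sum_{k\le d}\frac{c_k\gamma_{\tau_k}-b_k\gamma}{z-\lambda_k}=0.\tag{C.5}$$

By (C.4) no row of $\gamma$ is zero, and its source rows are $[0\ \ I]$. Since $\lambda_k$ is transcendental over $\mathbb L$, the matrix $\gamma(\lambda_k)$ is finite, and its rows on the support of $b_k$ are independent.

The residue of (C.5) at $\lambda_k$ therefore gives $b_k=c_k\beta_k$, with $\beta_k$ over $\mathbb L(\lambda_k)$. Substitute this into (C.5). Algebraic independence of $c_1,\dots,c_d$ gives $\gamma_{\tau_k}=\beta_k\gamma$, and hence $T_{\tau_k}=\beta_k\mathbf T$.

Finally, the rows of $\mathbf T$ are independent over $\mathbb C$. Indeed, $\beta\mathbf T=0$ implies $\beta\mathbf D=0$ and, by controllability, $\beta\mathbf C=0$. Every node receives a branch, so the node entries of $\beta$ vanish, and then so do the source entries. Thus $\beta_k=\mathbf 1_{\tau_k}^\top$ and $W=\mathbf G_j$. ∎

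## Appendix D. Proof of Theorem 1

**Exact input.** First run Step 3 with exact decisions on the realization in Proposition 1. A change of state basis and the substitution $e\mapsto Me$ preserve node modes, free modes up to scale, and orders of row models. Since $M$ has entries in $\mathbb F$, Proposition 2a also applies to the entries of $\Delta T^*$.

By (B.1), $C_j$ has an expansion in $d_j$ independent modes admitted by Step 3.3. By Proposition 3, no expansion has fewer terms, and every expansion with $d_j$ terms gives the true row, with one term per pole. Thus Step 3.3 is correct. Since $\sum_jd_j=\nu$, any result accepted by Step 3.2 is also correct.

Under the conditions of part c, Proposition 2b shows that each nonzero class component of $C_j$ comes from a single link $\mathbf G_{jv}$. It has an expansion in $\deg\mathbf G_{jv}$ modes of $v$. Step 3.2 therefore uses at most $\nu$ terms and accepts.

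**Estimated input.** The exact run is a finite sequence of decisions and of the following operations:

- polynomial maps;
- extraction of simple roots and of the corresponding normalized eigenvectors;
- least squares problems with unique solutions.

Uniqueness in (7) follows from controllability. The modes of one vertex are independent because their poles differ. For the class spans one selects bases greedily.

Each operation is locally Lipschitz at its exact input. A zero or rank decision is eventually correct when its input has error $O(\rho_N)$, because $\rho_N=o(N^{-1/4})$ and $N^{-1/4}\to0$. This includes decisions on polynomial degrees.

By Proposition 1 and induction along the computation, the estimated run eventually follows the exact run, with errors $O(\rho_N)$. The roots have only finitely many orderings, and the argument applies to each. The last decisions identify the nonzero residues and direct terms, and hence the zero patterns and orders. ∎

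## Appendix E. Proof of Theorem 2

Let the rows of $Q(z)$ be a basis of the left kernel of $H$, with coefficients in the field generated by those of $H$. Then $Q\mathbf 1_j\ne0$ exactly when $j\in S$. A real polynomial matrix $P$ has full column rank exactly when $\det(P^\top P)\not\equiv0$. So Theorem 1 gives $\hat S=S$ eventually.

### E.1 The null space is exact

We use the fundamental lemma [17]. It states that if a controllable system has $\nu$ states, and the block Hankel matrix of depth $\nu+\kappa$ of its input has full row rank, then the length-$\kappa$ windows of the trajectory span all input-output trajectories of length $\kappa$.

By (A.3), its hypothesis eventually holds with $\kappa=\nu+1$, since the finitely many padded samples are negligible. Hence $\Pi$ is eventually a fixed deterministic matrix. Each row of

$$\Pi(z)=\Pi\,\mathrm{col}(I,zI,\dots,z^\nu I)$$

annihilates the true $Y(z)$. Conversely, a polynomial left annihilator of $Y$ of degree at most $\nu$ annihilates the data, so it lies in the row span of $\Pi(z)$.

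Such annihilators span the rational left kernel of $Y$. To see this, let $Y_a$ consist of the rows for $(w_{\mathcal A^*},r)$, and $Y_b$ of the other rows. As $Y_a(\infty)$ is invertible, $Y_bY_a^{-1}$ has a realization with $\nu$ states. Multiplying $[-Y_bY_a^{-1}\ \ I]$ by its characteristic polynomial gives a basis of degree at most $\nu$.

Thus $\Pi(z)$ and $Q[I-G\ \ {-R}]$ have the same rational row space. Since $Q$ is supported on $S$, they annihilate $Y$ for every model that has the true rows in $S$. Consequently

$$F(\theta^0)=0\quad\text{for all values of the other rows.}\tag{E.1}$$

### E.2 The Jacobian is injective

Let a dot denote differentiation at the true network in a direction $\dot\theta$, and suppose that $\dot F=0$. Since $\Delta^2\dot Y$ is polynomial, the sequence $\dot Y_t$, $t\ge1$, obeys a scalar recursion of order $2\nu$. The range of $t$ in (8) therefore suffices to give $\Pi(z)\dot Y(z)=0$.

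Use $(I-G)\dot T=\dot GT+\dot U$, after undoing the constant normalization $M$. This gives

$$Q(\dot GT+\dot U)=0.\tag{E.2}$$

The rows of $\dot G$ and $\dot U$ outside $S$ vanish, and $\dot U_{\mathcal A^*}(\infty)=0$. Row $j$ of $\dot U$ is proper and has at most double poles, located at the poles of $U_j$. All such matrices $Q\dot U$ lie in a finite-dimensional space $\mathcal U$ with a basis that does not involve the parameters of $G$.

**First, $\dot G=0$.** It suffices to show that the matrices

$$\frac{Q\mathbf 1_{h_k}T_{\tau_k}}{(z-\lambda_k)^i},\qquad i=1,2,\quad k\text{ a branch of }G\text{ with }h_k\in S,\tag{E.3}$$

are independent over $\mathbb C$ modulo $\mathcal U$.

Let $\ell'(l)$ be the distance in the graph of $G$ from $\{j:U_j\ne0\}$ to $l$. Replace $G$ by $\epsilon G$. As $\epsilon\to0$, $\epsilon^{-\ell'(l)}T_l$ tends to $T_l^\flat=(G^{\ell'(l)}U)_l$. This row is nonzero, by the monomial argument used for (B.2). Among the branches of $G$, it involves only those with $\ell'(\tau_k)<\ell'(l)$.

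Consider a nontrivial relation modulo $\mathcal U$ among the matrices (E.3) with $T^\flat$ in place of $T$. Choose a branch $k$ that occurs in it with maximal $\ell'(\tau_k)$. No term from another branch, and no element of $\mathcal U$, has a pole at $\lambda_k$. But $Q\mathbf 1_{h_k}T_{\tau_k}^\flat$ does not involve $\lambda_k$, so it is finite and nonzero there. This is a contradiction.

Independence can be tested at finitely many values of $z$, so it persists for a small rational $\epsilon\ne0$. Scaling the residues of $G$ by this $\epsilon$ is an automorphism of $\mathbb F(c,\lambda)$. Independence therefore also holds at $\epsilon=1$.

**Second, $\dot U=0$.** We now have $Q\dot U=0$, so the columns of $\dot U_S$ lie in the column space of $H_S$. Its dimension is $p_S=|S|-(L-p)$. If $p_S=0$ we are done.

Every node outside $S$ belongs to both $\mathcal A$ and $\mathcal A^*$. So $\mathcal A\cap S$ and $\mathcal A^*\cap S$ each have $p_S$ elements. Let $\tilde H$ consist of the $p_S$ columns of $H_S$ that are monic on the rows $\mathcal A\cap S$. It spans the column space of $H_S$. By redundancy, it keeps full column rank when any one row is deleted. Write

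$$\dot U_S=\tilde HV.$$

The monic block shows that $V$ is proper. We claim that $V$ has no pole $\mu\in\mathbb C$. For $j\in S$, let $\mathbb F_j$ be generated by $\mathbb F$ and the poles and residues of $U_{S\setminus\{j\}}$.

- Suppose that $\mu$ is transcendental over some $\mathbb F_j$. On the rows $S\setminus\{j\}$, both $\tilde H$ and $\dot U$ are regular at $\mu$, and $\tilde H(\mu)$ has full column rank. So $V$ is regular at $\mu$.
- Otherwise $\mu$ is algebraic over every $\mathbb F_j$. Minimal polynomials are unchanged by purely transcendental extensions, so $\mu$ is algebraic over $\bigcap_j\mathbb F_j=\mathbb F$. It is then not a pole of $U$. The determinant of the monic block at $\mu$ is a polynomial in the residues with constant term 1, and hence is nonzero. Again $V$ is regular.

Thus $V$ is constant. The monic block also shows that $H_S=\tilde HV'$ with $V'$ proper. The $p_S$ rows of $H_{\mathcal A^*\cap S}(\infty)$ are independent, so $\tilde H_{\mathcal A^*\cap S}(\infty)$ is invertible. Now $\dot U_{\mathcal A^*}(\infty)=0$ gives $V=0$.

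The poles in each row are distinct and their residues are nonzero. Hence $\dot G=0$ and $\dot U=0$ imply $\dot\theta=0$.

### E.3 Convergence

The map $F$ is polynomial in $\theta$ and in the parameters of the other rows. By E.2, on a neighbourhood of the true parameters $F'$ has full column rank and a bounded pseudoinverse. Taylor's formula and (E.1) give

$$\|\theta^{[i+1]}-\theta^0\|\le c_1\|\theta^{[i]}-\theta^0\|^2,$$

uniformly on that neighbourhood. By Appendix D, all initial errors are $O(\rho_N)$. For large $N$ the iterates stay in the neighbourhood, and induction proves part a.

### E.4 The converse

Consider two admissible values of $\xi$, with transfers $T$ and $T'$. Since $j\notin S$, the vector $\mathbf 1_j$ lies in the rational column space of $H$. Hence

$$T'-T=(I-G)^{-1}\mathbf 1_j(\mathbf G_j'-\mathbf G_j)\mathbf T'=T^eV,$$

where $V=T^\dagger(T'-T)$ is stable.

The Gaussian law of $\mathrm{col}(w(1),\dots,w(N))$ is equivalent to Lebesgue measure on an affine space. The direction of this space is spanned by the length-$N$ windows of the impulse response of $T^e$. As $w'=w+T^eVu$, the affine space for $T'$ is contained in that for $T$. Whether $j$ is redundant depends only on the other rows, so the reverse inclusion also holds.

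For each $N$, all the laws are therefore equivalent to one probability measure. The events $\{\hat\xi_N=\xi\}$ are disjoint, so only countably many have positive measure. Taking the union over $N$ proves part b. ∎

## Appendix F. Proof of Proposition 4

Choose two columns in which the two initial rows of $\mathbf D$ have a nonzero minor. By Assumption 2b, it suffices to show that the corresponding minor of $\mathrm{col}(T_v,T_{v'})$ is nonzero as a rational function of $(z,c,\lambda)$.

Keep one branch for each link on the two paths, and set all other residues to zero. The minor becomes a polynomial in the retained residues. The coefficient of their product is the chosen minor of $\mathbf D$ divided by the product of their factors $z-\lambda_k$, which is nonzero. ∎
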